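# Minimax Separation of Electric and Magnetic Modes on Spin Fiber Bundles

Claude

*Autonomous unpublished manuscript*

## Abstract

A section of a spin bundle on the sphere is the sum of an electric and a magnetic component. In cosmology the second is often the target and the first is a nuisance. We ask where $n$ observations should be placed to estimate a magnetic component of smoothness $r$ when the electric one has smoothness $\alpha\le r$, and what accuracy is then possible. We find the exact order of the minimax risk over all deterministic designs, for every spin $s\geq1$ and every $L^p$ loss with $1\le p<\infty$, both at a fixed noise level and without noise. On evenly spread points the electric component costs $n^{-\alpha/2}$. A network of circles lowers the cost to $n^{-\alpha r/(\alpha+r)}$, and no design does better when $\alpha\le s$. For $\alpha>s$ the noiseless exponent jumps, and it depends on the spin.

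## 1. Introduction

Polarization of the Cosmic Microwave Background and weak gravitational lensing both produce data with values in a line bundle over the sphere. Durastanti, Geller and Marinucci [8] formalized the estimation of such a signal as the regression problem

$$Y_i=F(X_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $F$ has spin $s$ and the $X_i$ are uniform on $\mathbb S^2$. They showed that needlet thresholding attains, up to logarithms, the rates familiar from scalar regression in two dimensions. Kim, Koo and Luo [13] obtained sharp $L^2$ results on vector bundles. The spin does not appear in any of these exponents.

As recalled in [8], $F$ splits into an electric part $F_E$ and a magnetic part $F_M$, the E and B modes of the physical literature. These correspond to the real and imaginary parts of the mixed needlet coefficients of [12]. The magnetic part carries the signature of primordial gravitational waves, and it is the standard check for systematic errors in lensing. For $s=0$ it is simply $i\operatorname{Im}F$, and $F_E$ has no bearing on its estimation. For $s\ge1$ the splitting is nonlocal, and on a finite set of points an electric section can imitate a magnetic one.

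This leakage has been studied extensively. Lewis, Challinor and Turok [15], Bunn et al. [3], Smith and Zaldarriaga [17] and Leistedt et al. [14] construct statistics that annihilate electric modes on a partially observed sky. For pixelized maps, [3] identifies aliasing as the dominant source of leakage and recommends oversampling. For vector fields, error bounds for Helmholtz–Hodge decompositions computed from scattered or gridded points are given in [9, 11].

The work closest to our construction is that of Zaldarriaga [22] and of Chiueh and Ma [5]. They observed that, for $s=2$, a suitable average of the data around one circle has no electric contribution. Stable sampling along curves has also been studied for scalar fields [20]. We know of no earlier minimax rate for the magnetic component that is optimized over designs, nor of a leakage bound valid for every set of points.

Our purpose is to answer the following question: *if $F_M$ has smoothness $r$ and $F_E$ only has smoothness $\alpha\le r$, how well can $F_M$ be estimated from the best possible $n$ points?*

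It turns out that the points should not be evenly spread. We show that the values of a section on $O(L)$ circles determine, stably and with no leakage at all, any magnetic component of degree at most $L$. Sampling densely along few circles gives the rate

$$(\sigma^2/n)^{\frac r{2r+2}}+n^{-\frac{\alpha r}{\alpha+r}},$$

whereas on a quasi-uniform grid the second term is $n^{-\alpha/2}$. We prove that this rate is optimal whenever $\alpha\le s$. For $\alpha>s$ and $\sigma=0$ there are two further zones, in which the exponent depends on $s$. We also find that, when $F_E$ is very rough, the random design of [8] beats every deterministic design by a power of $n$.

The main difficulty is the lower bound, because an arbitrary design may cluster at all scales. We derive it from a Poincaré inequality for $\eth^s$ with a weight that vanishes on the design. Its starting point is modelled on the Korn–Poincaré inequalities for functions with a small jump set [4, 10]. We slice along circles where [4] slices along segments, and this is what allows operators of every order.

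The paper is organized as follows. Section 2 recalls spin functions and their splitting. Section 3 introduces the circle networks, and Section 4 collects the facts we need on Besov spaces. The estimators and main results are in Section 5, and the proofs are in Section 6.

## 2. Spin functions

### 2.1 Background and definitions

Fix an integer $s\ge1$. A spin $s$ function is a section of the complex line bundle whose local representatives are multiplied by $e^{is\psi}$ when the tangent frame turns by $\psi$. Let $\eth,\bar\eth$ be the spin raising and lowering operators [8, 16]. Then

$$\eth^sY_{lm}=\sqrt{\tfrac{(l+s)!}{(l-s)!}}\;Y_{lm;s}\quad(l\ge s),\qquad \eth^sY_{lm}=0\quad(l<s).$$

The $Y_{lm;s}$ form an orthonormal basis of $L^2_s(\mathbb S^2)$, and $\sum_m|Y_{lm;s}|^2=(2l+1)/4\pi$. Note that $\eth^s$ annihilates the restriction to $\mathbb S^2$ of every polynomial on $\mathbb R^3$ of degree less than $s$.

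We use the real inner product $(F,G)=\operatorname{Re}\int F\bar G$, and "linear" means real-linear. The sections $\eth^s\chi$ with $\chi$ real are called *electric*, and the sections $i\eth^s\chi$ *magnetic*. The closed spans of these two families are orthogonal complements, which defines $F=F_E+F_M$. Let $\mathcal M_L$ be the space of magnetic sections of degree at most $L$.

The *curl* $\mathcal DF=(-1)^s\operatorname{Im}\bar\eth^sF$ is the real distribution characterized by

$$\int\chi\,\mathcal DF=(F,i\eth^s\chi)\qquad(\chi\text{ real and smooth}).$$

Let $\mathcal L^{-1}$ invert the elliptic operator $\mathcal L=(-1)^s\bar\eth^s\eth^s$ on degrees $l\ge s$, and let it vanish on the lower degrees. Then

$$\mathcal DF_E=0,\qquad F_M=i\eth^s\mathcal L^{-1}\mathcal DF. \tag{2}$$

### 2.2 Stereographic coordinates

Let $z$ be the stereographic coordinate, $\partial=\partial/\partial z$ and $\varrho=1+|z|^2$. The area element is $4\varrho^{-2}$ times Lebesgue measure. In the associated frame, $\eth F=\varrho^{1-s}\partial(\varrho^sF)$ for $F$ of spin $s$ [16]. Since $\partial^2\varrho=0$, induction on $s$ gives the classical identity

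$$\eth^s\chi=\varrho\,\partial^s(\varrho^{s-1}\chi).$$

For a compactly supported function $G$ on $\mathbb C$, put $DG=(-1)^s\operatorname{Im}\bar\partial^sG$. Then $D\partial^su=0$ for real $u$. If $F=\varrho G/4$ and $\chi=\varrho^{1-s}u$, we have

$$(F,i\eth^s\chi)=\operatorname{Im}\int_{\mathbb C}G\,\overline{\partial^su}=\int_{\mathbb C}u\,DG,\qquad \mathcal DF=\tfrac14\varrho^{s+1}DG. \tag{3}$$

## 3. Circle networks

### 3.1 Definition

Let $v_j=(1,j,j^2)$ for $j=1,\dots,s+2$. Any three of these vectors are independent. For $0<H\le H_0$, where $H_0$ is a small constant, define

$$\Gamma_H=\{x\in\mathbb S^2:\ (v_j\times v_k)\cdot x\in H\mathbb Z\ \text{ for some }j<k\}.$$

After discarding isolated points, $\Gamma_H$ is a union of $O(1/H)$ circles. Let $\nu_H$ be $H$ times arc length on $\Gamma_H$. Its total mass is $O(1)$, and it gives mass $O(H^2)$ to any ball of radius $H$.

### 3.2 Some properties

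The first property is that a magnetic test section can be approximated by a magnetic *measure* carried by the network.

**Lemma 1.** *There is a linear map $\chi\mapsto\chi_H$, from real smooth functions to real bounded functions on $\mathbb S^2$, such that $\eth^s\chi_H=w_\chi\,\nu_H$ in the sense of distributions and, for $1<q<\infty$,*

$$\|w_\chi\|_{L^q(\nu_H)}\lesssim\|\chi\|_{W^{s,q}},\qquad \|\chi-\chi_H\|_q\lesssim H^s\|\chi\|_{W^{s,q}} .$$

This leads to exact separation.

**Proposition 2.** *Let $1<p<\infty$. There is $c_0>0$ such that, for $1\le L\le c_0/H$, some linear operator $A:L^1(\nu_H)\to\mathcal M_{2L}$ has the following properties:*

1. *$AF=0$ for every continuous electric section $F$;*
2. *$AF=F$ for every $F\in\mathcal M_L$;*
3. *$\|AF\|_p\lesssim\|F\|_{L^p(\nu_H)}$ and $\|AF\|_2\lesssim\|F\|_{L^2(\nu_H)}$, uniformly in $H$ and $L$.*

No band limitation is imposed on the electric section in the first property.

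## 4. Spin Besov spaces

We measure smoothness in the Hölder–Zygmund spaces $\Lambda^t=\mathcal B^t_{\infty\infty}$, $t>0$. On the plane,

$$\|g\|_{\Lambda^t}=\|g\|_\infty+\sup_{w\ne0}|w|^{-t}\|\Delta_w^Jg\|_\infty,$$

where $\Delta^J_w$ is a finite difference of fixed order $J>t$. Spaces of sections are defined through charts.

If $\lambda\geq1$ and $\|\nabla^jg\|_\infty\lesssim\lambda^j$ for $j\le J$, then $\|g\|_{\Lambda^t}\lesssim\lambda^t$. If $H\le1$ and the summands below have disjoint supports, then

$$\Big\|\sum_a g_a\Big(\frac{\cdot-z_a}H\Big)\Big\|_{\Lambda^t}\lesssim H^{-t}\max_a\|g_a\|_{\Lambda^t}, \tag{4}$$

because each difference involves at most $J+1$ summands.

We use three groups of standard facts. In them $1<p<\infty$, and $q$ is the conjugate exponent.

*Elliptic estimates.* Classical pseudodifferential operators of order $k$ map $\Lambda^t$ to $\Lambda^{t-k}$ and $W^{t,p}$ to $W^{t-k,p}$ [18, Ch. 13]. Hence, by (2),

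$$\|F_M\|_p\lesssim\|F\|_p,\qquad\|F_M\|_{\Lambda^t}\lesssim\|F\|_{\Lambda^t},\qquad\|F_M\|_{\Lambda^{t+s}}\lesssim\|\mathcal DF\|_{\Lambda^t}. \tag{5}$$

Moreover $(F_M,G)=(F,i\eth^s\chi)$ with $\chi=\mathcal L^{-1}\mathcal DG$, and $\|\chi\|_{W^{s,q}}\lesssim\|G\|_q$. Therefore

$$\|F_M\|_p\lesssim\sup\{(F,i\eth^s\chi):\ \chi\text{ real and smooth},\ \|\chi\|_{W^{s,q}}\le1\}. \tag{6}$$

*Spectral approximation.* Fix a real smooth function $b$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. On functions and on sections, let $\Phi_L$ multiply the component of degree $l\ge s$ by $b(l/L)$ and delete the components of degree $l<s$. It commutes with $\eth^s$. It is uniformly bounded on $W^{s,p}(\mathbb S^2)$, and hence on magnetic sections in $L^p$.

The scalar Jackson and Bernstein inequalities [7], applied to the potential $\chi$, give the first two of the following bounds. The third follows from the Cauchy–Schwarz inequality. For $G\in\mathcal M_{2L}$,

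$$\|F_M-\Phi_LF_M\|_\infty\lesssim L^{-t}\|F_M\|_{\Lambda^t},\qquad\|\mathcal DG\|_p\lesssim L^s\|G\|_p,\qquad\|G\|_\infty\lesssim L\|G\|_2 . \tag{7}$$

*Quasi-interpolation.* Call $N$ points on the circle ($k=1$) or on the sphere ($k=2$) *quasi-uniform* if their separation and covering radius are both of order $N^{-1/k}$. Local polynomial reproduction [21, Ch. 3], used in charts, gives a linear operator $\mathcal I$ on the data at such points with

$$\|\mathcal Iy\|_2^2\lesssim N^{-1}\sum_i|y_i|^2,\qquad\|g-\mathcal Ig\|_\infty\lesssim N^{-t/k}\|g\|_{\Lambda^t}. \tag{8}$$

## 5. Nonparametric regression for the magnetic component

### 5.1 The regression model

We observe (1) at a deterministic design $\mathcal X=(X_1,\dots,X_n)$. Here $0\le\sigma\le1$, and the $\varepsilon_i$ are independent standard complex Gaussian variables, whose law does not depend on the frame. For $0<\alpha\le r$ and $1\le p<\infty$, set

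$$\mathcal F=\{F:\ \|F_E\|_{\Lambda^\alpha}\le1,\ \|F_M\|_{\Lambda^r}\le1\},$$

$$\mathcal R(\mathcal X,\sigma)=\inf_{\widehat F}\sup_{F\in\mathcal F}\big(E\|\widehat F-F_M\|_p^p\big)^{1/p},\qquad\mathcal R_n(\sigma)=\inf_{\mathcal X}\mathcal R(\mathcal X,\sigma).$$

We write $\beta_n=(\sigma^2/n)^{r/(2r+2)}$ for the classical rate. Unless stated otherwise, implied constants depend only on $s,\alpha,r,p$.

### 5.2 The estimation procedure

Share the observations equally among the circles of $\Gamma_H$, and space them evenly on each circle. Each circle receives at least a constant times $nH$ points.

Parametrize a circle by its angle, and use the frame adapted to it. The restriction of $F$ then has $\Lambda^\alpha$ norm $\lesssim\|F\|_{\Lambda^\alpha}$, uniformly over circles: the section lifts to a function on $SO(3)$, and the circle lifts to a coset of a one-parameter subgroup. Applying (8) on each circle gives an operator $\mathcal I_H$ with

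$$\|\mathcal I_Hy\|^2_{L^2(\nu_H)}\lesssim n^{-1}\sum_i|y_i|^2,\qquad\sup_{\Gamma_H}|F-\mathcal I_HF|\lesssim(nH)^{-\alpha}\quad(F\in\mathcal F). \tag{9}$$

The estimator is

$$\widehat F=A\,\mathcal I_HY. \tag{10}$$

When $\alpha>s$ the curl is a continuous function. Without noise, we then spend half of the points on small clusters that measure the curl directly.

**Theorem 3.** *Let $s\ge1$, $0<\alpha\le r$ and $1\le p<\infty$. Define*

$$\mu=\mu(\alpha,r,s)=\begin{cases}\dfrac{\alpha r}{\alpha+r}&\text{for }\alpha\le s\quad\text{(rough zone)},\\[2mm]\dfrac{\alpha(r+s)}{2(\alpha+s)}&\text{for }\alpha>s,\ r\le2\alpha+s\quad\text{(mixed zone)},\\[2mm]\dfrac{r-s}2&\text{for }\alpha>s,\ r\ge2\alpha+s\quad\text{(local zone)}.\end{cases}$$

*Then*

$$\mathcal R_n(0)\asymp n^{-\mu},$$

*and, uniformly in $0\le\sigma\le1$,*

$$\beta_n+n^{-\mu}\ \lesssim\ \mathcal R_n(\sigma)\ \lesssim\ \beta_n+n^{-\frac{\alpha r}{\alpha+r}}. \tag{11}$$

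*The upper bound in (11) is attained by (10). The two sides of (11) have the same order uniformly in $\sigma$ in the rough zone, and for each fixed $\sigma>0$ in all zones.*

The next result gives the corresponding rates for the two customary designs.

**Theorem 4.** *Under the same assumptions:*

*(i) If $\mathcal X$ is quasi-uniform, then $\mathcal R(\mathcal X,\sigma)\asymp\beta_n+n^{-\alpha/2}$. The constants also depend on those of quasi-uniformity.*

*(ii) If the $X_i$ are independent and uniform, and $\sigma>0$ is fixed, the minimax risk is of order $n^{-r/(2r+2)}$.*

**Remark 5.** For fixed $\sigma>0$, the classical rate is attainable exactly in the following ranges.

| Design | Range of $\alpha$ |
|---|---|
| quasi-uniform | $\alpha\ge r/(r+1)$ |
| best deterministic | $\alpha\ge r/(2r+1)$ |
| independent uniform | all $\alpha>0$ |

The advantage of randomization is akin to that of Monte Carlo over deterministic quadrature [1].

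**Remark 6.** For $r>s$, the exponent $\mu$ is discontinuous at $\alpha=s$. It jumps from $sr/(s+r)$ to $\max\{(r+s)/4,(r-s)/2\}$.

To illustrate the role of the spin, take $\alpha=3/2$, $r=4$ and $\sigma=0$. The optimal rate is $n^{-3/2}$ for vector fields ($s=1$) and $n^{-12/11}$ for polarization ($s=2$). A quasi-uniform grid gives $n^{-3/4}$ in both cases. Setting $s=0$ in the formulas returns the scalar exponent $r/2$.

**Remark 7.** The designs are tuned to $\alpha$ and $r$, and no adaptivity is claimed. For $\alpha>s$ and a positive noise level tending to zero, the two sides of (11) may differ. We do not determine the rate in that transition.

## 6. Proofs

### 6.1 Proofs of Lemma 1 and Proposition 2

**Proof of Lemma 1.** The box spline with directions $v_1,\dots,v_{s+2}$ is compactly supported and belongs to $W^{s-1,\infty}(\mathbb R^3)$. It is a polynomial of degree less than $s$ on each cell cut out by the planes $(v_j\times v_k)\cdot x\in\mathbb Z$. A suitable finite linear combination $N$ of its integer translates satisfies

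$$\sum_{k\in\mathbb Z^3}P(k)N(x-k)=P(x)$$

for all polynomials $P$ of degree less than $s$. These facts are in [2, Ch. I and III].

Choose a real $\phi\in C_c^\infty(\mathbb R^3)$ with $\int P\phi=P(0)$ for the same polynomials. Put $g(x)=\chi(x/|x|)$ and, for $x\in\mathbb S^2$,

$$\chi_H(x)=\sum_kc_kN(x/H-k),\qquad c_k=\int g(H(k+y))\phi(y)\,dy .$$

The section $\eth^{s-1}N(\cdot/H-k)$ is $O(H^{1-s})$. On each component of $\mathbb S^2\setminus\Gamma_H$ it is smooth up to the boundary and is annihilated by $\eth$. By Green's formula, $\eth^sN(\cdot/H-k)$ is therefore a measure on $\Gamma_H$, with density $O(H^{1-s})$ with respect to arc length. Its density with respect to $\nu_H$ is $O(H^{-s})$.

Cover $\mathbb S^2$ by balls $U\subset\mathbb R^3$ of radius $H$ centred on the sphere, such that their dilates $U^*$ by a large fixed factor have bounded overlap. Let $a_U^q$ be the average of $|\nabla^sg|^q$ over $U^*$. The $U^*$ lie in a shell of thickness $O(H)$, so

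$$\sum_UH^2a_U^q\lesssim\|\chi\|^q_{W^{s,q}}.$$

By the Bramble–Hilbert lemma there is a polynomial $P_U$ of degree less than $s$ such that the $L^q$ means of $g-P_U$ and $H\nabla(g-P_U)$ over $U^*$ are $O(H^sa_U)$. On $U\cap\mathbb S^2$,

$$\chi_H-P_U=\sum_k\big(c_k-P_U(Hk)\big)N(\cdot/H-k).$$

This sum has boundedly many terms, with coefficients $O(H^sa_U)$. Since $\eth^sP_U=0$, we get $|w_\chi|\lesssim a_U$ on $U$. The trace inequality for $g-P_U$ also gives

$$\int_{U\cap\mathbb S^2}|\chi-\chi_H|^q\lesssim H^2(H^sa_U)^q.$$

Summing over $U$, with $\nu_H(U)\lesssim H^2$, proves both bounds. $\square$

**Proof of Proposition 2.** Put $[F,\chi]=\operatorname{Im}\int F\,\overline{w_\chi}\,d\nu_H$. For $F$ of class $C^s$ this equals $\int\chi_H\,\mathcal DF$, so

$$(F,i\eth^s\chi)=[F,\chi]+\int(\chi-\chi_H)\,\mathcal DF. \tag{12}$$

By averaging over small rotations, a continuous electric section $F$ is a uniform limit of smooth electric sections. Hence $[F,\chi]=0$ for such $F$.

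Define $S:L^1(\nu_H)\to\mathcal M_{2L}$ and $T:\mathcal M_{2L}\to\mathcal M_{2L}$ by

$$(SF,i\eth^s\chi)=[F,\Phi_L\chi],\qquad(TG,i\eth^s\chi)=\int\big(\Phi_L\chi-(\Phi_L\chi)_H\big)\,\mathcal DG .$$

These definitions are legitimate because the right sides depend only on the components of $\chi$ with $s\le l\le2L$. By (6), Lemma 1 and (7),

$$\|SF\|_p\lesssim\|F\|_{L^p(\nu_H)},\qquad\|TG\|_p\lesssim H^s\|\mathcal DG\|_p\lesssim(HL)^s\|G\|_p .$$

The same bounds hold with $2$ in place of $p$. Choose $c_0$ so that $T$ has norm at most $1/2$ for both exponents, and set $A=(\mathrm{Id}-T)^{-1}S$. Properties 1 and 3 follow.

For $G\in\mathcal M_L$ we have $(G,i\eth^s\chi)=(G,i\eth^s\Phi_L\chi)$. Thus (12) gives $G=SG+TG$, which is property 2. $\square$

### 6.2 Some auxiliary results

In this subsection we work in the plane. Write $B(y,t)$ for a disc, $B_t=B(0,t)$ and $d=s-1$. Let $\mathcal K$ be the space of real polynomials of degree at most $d$ in each of $z$ and $\bar z$. It is annihilated by $\partial^s$.

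We use the Remez inequality in the following form. The supremum of a polynomial of bounded degree on a disc is at most a constant times its supremum, or its $L^2$ mean, on any subset filling a fixed proportion of the disc.

**Lemma 8.** *There are $\epsilon_0\in(0,1)$, $R\ge2$ and $C$, depending only on $s$, with the following property. Let $Z$ be a finite union of discs whose radii sum to at most $\epsilon_0$, and let $u$ be real and smooth. Then there is $K\in\mathcal K$ such that*

$$|u-K|\le CI,\qquad I=\int_{B_R\setminus Z}|\partial^su|,$$

*on a subset of $B_1$ of measure at least $\frac{19}{20}|B_1|$.*

**Proof.** *Step 1: a quantity that is almost constant on circles.* Let $V$ be the real span of $1,\operatorname{Re}z,\operatorname{Im}z,|z|^2$. For $\ell\in V$, consider the classical transvectant

$$W_z(\ell)=\sum_{j,k=0}^d(-1)^{j+k}\,\partial^j\bar\partial^ku(z)\ \partial^{d-j}\bar\partial^{d-k}(\ell^d)(z).$$

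It is a real homogeneous polynomial of degree $d$ in $\ell$. When we apply $\partial$, the sum over $j$ telescopes. Since $\partial^s(\ell^d)=0$, what remains is

$$\partial W_z(\ell)=\sum_{k=0}^d(-1)^{d+k}\,\partial^s\bar\partial^ku\ \bar\partial^{d-k}(\ell^d).$$

At points where $\ell(z)=0$ only the term $k=0$ survives, and it equals $(-1)^dd!\,(\bar\partial\ell)^d\,\partial^su$. Suppose that $\ell$ is bounded in $V$ and that its zero set is a circle $\mathcal C$ in a bounded region. As $W$ is real, we obtain

$$|W_z(\ell)-W_{z'}(\ell)|\lesssim\int_{\mathcal C}|\partial^su|\qquad(z,z'\in\mathcal C). \tag{13}$$

Directly from the definition we also have

$$W_y(|\cdot-y|^2)=(d!)^2u(y). \tag{14}$$

*Step 2: choice of circles.* Fix $d+3$ reference points, no three collinear and no four concyclic. Let $\Omega\subset B_1$ be a compact set with $|\Omega|\ge0.99|B_1|$ that avoids all lines through two of these points and all circles through three of them.

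Choose $x_0$ uniformly in $\Omega$, and choose $x_1,\dots,x_{d+3}$ uniformly in small closed discs around the reference points, all independently. For a triple $\tau\subset\{0,\dots,d+3\}$, let $\mathcal C_\tau$ be the circle through the corresponding points. Let $\ell_\tau\in V$ be its equation, normalized so that $|z|^2$ has coefficient $1$. If the discs are small enough, compactness shows that:

- the $\ell_\tau$ are bounded;
- $|\ell_\tau(x_i)|$ is bounded below for $i\notin\tau$;
- all the $\mathcal C_\tau$ lie in a fixed disc $B_R$.

The map from a centre, a radius and three angles to a triple of points has bounded Jacobian on bounded sets. So the centre and radius of $\mathcal C_\tau$ have a bounded joint density. It follows that $\mathcal C_\tau$ meets a given disc of radius $t$ with probability $O(t)$, and that $E\int_{\mathcal C_\tau\setminus Z}|\partial^su|\lesssim I$.

Take $\epsilon_0$ small and apply Markov's inequality. With probability at least $0.99$, all the circles avoid $Z$ and satisfy $\int_{\mathcal C_\tau}|\partial^su|\lesssim I$. By Fubini's theorem we can fix $x_1,\dots,x_{d+3}$ so that this holds for all $x_0$ in a set $\Omega'$ with $|\Omega'|\ge0.98|B_1|$. For such $x_0$, (13) gives

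$$|W_{x_i}(\ell_\tau)-W_{x_j}(\ell_\tau)|\lesssim I\qquad(i,j\in\tau). \tag{15}$$

*Step 3: interpolation.* We use the product formula of Chung and Yao [6]. With all indices in $\{1,\dots,d+3\}$, define a form of degree $d$ on $V$ by

$$P(\ell)=\sum_\tau W_{x_{\min\tau}}(\ell_\tau)\prod_{i\notin\tau}\frac{\ell(x_i)}{\ell_\tau(x_i)} .$$

It does not depend on $x_0$, and $P(\ell_\tau)=W_{x_{\min\tau}}(\ell_\tau)$ for these triples.

For $0\le k\le d+3$ let $V_k=\{\ell\in V:\ell(x_k)=0\}$, and let $J$ be any set of $d+2$ indices other than $k$. Every form $Q$ of degree $d$ on $V_k$ satisfies

$$Q(\ell)=\sum_{\{i,j\}\subset J}Q(\ell_{kij})\prod_{l\in J\setminus\{i,j\}}\frac{\ell(x_l)}{\ell_{kij}(x_l)} . \tag{16}$$

Indeed, the products are biorthogonal to the evaluations, and their number $\binom{d+2}2$ is the dimension of the space of such forms.

For $k\ge1$, apply (16) to $Q=W_{x_k}-P$ with $0\notin J$. By (15), $|W_{x_k}-P|\lesssim I$ on bounded subsets of $V_k$. Using (15) again, we get

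$$|W_{x_0}(\ell_{0ij})-P(\ell_{0ij})|\lesssim I\qquad(1\le i<j).$$

Formula (16) with $k=0$ extends this bound to bounded subsets of $V_0$, and in particular to $\ell=|\cdot-x_0|^2$. By (14), the lemma holds on $\Omega'$ with

$$K(y)=(d!)^{-2}P(|\cdot-y|^2).$$

This function is a linear combination of products of $d$ factors $|x_i-y|^2$, so it lies in $\mathcal K$. $\square$

We now remove the exceptional set by applying Lemma 8 at all scales.

**Proposition 9.** *Let $X\subset\mathbb C$ have at most $m$ points, where $m\ge1$. The constants below depend only on $s$.*

*(a) For every real smooth $u$ there is $K\in\mathcal K$ with*

$$\int_{B_{1/2}}|u-K|\lesssim\int_{B_R}\min\{1,m\operatorname{dist}(z,X)\}^s\,|\partial^su| .$$

*(b) Let $\delta=\epsilon_0/(400Rm)$. There is a union $\omega$ of at most $m$ discs, with radii summing to at most $1/20$, such that for every real smooth $u$ there is $K\in\mathcal K$ with*

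$$\int_{B_{1/2}\setminus\omega}|u-K|\lesssim\int_{B_R\cap\{\operatorname{dist}(z,X)\ge\delta\}}|\partial^su| .$$

**Proof.** For $y\in B_{1/2}$, let $Q_0=B_1$ and $Q_k=B(y,2^{-k})$ for $k\ge1$. Write $RQ_k$ for the concentric dilate. Let $Z_k$ be finite unions of discs, independent of $y$. Suppose that, for every $k$,

$$\text{the discs of }Z_k\text{ that meet }RQ_k\text{ have radii summing to at most }\epsilon_02^{-k}. \tag{17}$$

After rescaling, Lemma 8 gives $K_k\in\mathcal K$ with $|u-K_k|\lesssim I_k(y)$ on $19/20$ of $Q_k$, where

$$I_k(y)=2^{-k(s-2)}\int_{RQ_k\setminus Z_k}|\partial^su| .$$

The polynomial $K_0$ does not depend on $y$.

The exceptional sets for $k$ and $k+1$ together fill at most a quarter of $Q_{k+1}$. The Remez inequality therefore gives

$$\sup_{Q_{k+1}}|K_k-K_{k+1}|\lesssim I_k(y)+I_{k+1}(y).$$

It also gives $|K_k(y)-u(y)|\lesssim I_k(y)+\operatorname{osc}_{Q_k}u$, which tends to $0$. Hence $|u(y)-K_0(y)|\lesssim\sum_kI_k(y)$. Integrating over any set $\Omega$ of points $y$ that satisfy (17), we find

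$$\int_\Omega|u-K_0|\lesssim\sum_{k\ge0}2^{-ks}\int_{B_R\setminus Z_k}|\partial^su|. \tag{18}$$

For (a), let $Z_k$ consist of the discs of radius $\epsilon_02^{-k}/m$ centred on $X$. Then (17) holds for all $y$. Summing the geometric series in (18) gives the stated weight.

For (b), let every $Z_k$ consist of the discs of radius $\delta$ centred on $X$. As in Cartan's lemma, call $y$ *good* if $\#(X\cap B(y,t))\le100mt$ for all $t>0$. By Vitali's lemma, the other points are covered by the fivefold dilates of disjoint discs that violate this inequality. There are at most $m$ such discs, and their radii sum to at most $1/100$. Let $\omega$ be the union of the dilates.

It remains to check (17) at a good point. The case $k=0$ is clear. If $k\geq1$ and $R2^{-k}\ge\delta$, at most $200mR2^{-k}$ discs meet $RQ_k$, which gives (17). If $R2^{-k}<\delta$, their number is at most $200m\delta<1$, so there are none. $\square$

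By duality, we obtain fields that vanish on $X$ and have a smooth, nontrivial curl. Let $v=\operatorname{Re}z^s$, and fix $G^*\in C_c^\infty(B_{1/2})$ with $\operatorname{Im}\int G^*=1$. Since $\partial^sv=s!/2$, we have $\int v\,DG^*=s!/2$.

**Proposition 10.** *Let $X\subset\mathbb C$ have at most $m$ points, where $m\geq1$. In each of the cases below there is a continuous $G$, supported in $\overline B_{R+1}$, such that*

$$G|_X=0,\qquad\|G\|_{\Lambda^\alpha}\lesssim m^\alpha,\qquad DG\in C_c^\infty(B_1),\qquad\int v\,DG\gtrsim1 .$$

*(a) If $0<\alpha\le s$, one can take $DG=DG^*$.*

*(b) For any $\alpha>0$, one can take $G$ with $\|\nabla^jDG\|_\infty\le C_jm^{j/2}$ for all $j\ge0$.*

**Proof.** Write either inequality of Proposition 9 as

$$\int_\Omega|u-K|\lesssim\int_{B_R}w\,|\partial^su|.$$

Let $f$ be real, bounded, supported in $\Omega$ and orthogonal to $\mathcal K$. Then $|\int fu|\lesssim\|f\|_\infty\|w\,\partial^su\|_{L^1(B_R)}$ for all real smooth $u$. By the Hahn–Banach theorem and (3), there is a measurable $G_0$ with

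$$DG_0=f,\qquad|G_0|\lesssim\|f\|_\infty\,w\,\mathbf 1_{B_R}. \tag{19}$$

We have to regularize $G_0$. Let $g$ be the fundamental solution $c|z|^{2s-2}\log|z|$ of $(\partial\bar\partial)^s$, multiplied by a radial cutoff that is supported in $B_1$ and equals $1$ near $0$. Define

$$\eta=(\text{Dirac mass at }0)-(\partial\bar\partial)^sg,\qquad\theta=g-2^{2-2s}g(2\,\cdot).$$

Both are real radial functions in $C_c^\infty(B_1)$, and $\int\eta=1$. With $\eta_t=t^{-2}\eta(\cdot/t)$ and $\theta_t=t^{2s-2}\theta(\cdot/t)$, we have

$$\eta_{t/2}-\eta_t=(\partial\bar\partial)^s\theta_t .$$

*Case (a).* Take $f=DG^*$, which is orthogonal to $\mathcal K$, and take $w=\min\{1,m\operatorname{dist}(\cdot,X)\}^s$. Put $t_k=2^{-k}/m$ and $\varphi_k=\theta_{t_k}*\bar\partial^sG_0$. Then

$$\partial^s\varphi_k=(\eta_{t_{k+1}}-\eta_{t_k})*G_0,\qquad\operatorname{Im}\varphi_k=(-1)^s\theta_{t_k}*f .$$

Let $\zeta_k$ be a real smooth function that equals $1$ near $X$, is supported within distance $t_k$ of $X$, and satisfies $|\nabla^j\zeta_k|\lesssim t_k^{-j}$. A mollified indicator function has these properties. Define

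$$G=\eta_{t_0}*G_0+\sum_{k\ge0}\partial^s\big(\zeta_k\operatorname{Re}\varphi_k+i\operatorname{Im}\varphi_k\big).$$

The first term has $j$-th derivatives $O(m^j)$. The terms containing $\operatorname{Im}\varphi_k$ are $O(t_k^{2s})$ in every $C^j$ norm.

Within distance $2t_k$ of $X$ we have $|G_0|\lesssim2^{-ks}$. Hence $|\nabla^j\varphi_k|\lesssim2^{-ks}t_k^{s-j}$ on the support of $\zeta_k$, and

$$\|\nabla^j\partial^s(\zeta_k\operatorname{Re}\varphi_k)\|_\infty\lesssim2^{-ks}(2^km)^j .$$

The series therefore converges uniformly. Since $\alpha\le s$ and $J>\alpha$, the $J$-th differences of these last terms, with step $h$, sum to at most a constant times

$$\sum_k2^{-k\alpha}\min\{1,(2^km|h|)^J\}\lesssim(m|h|)^\alpha .$$

This proves $\|G\|_{\Lambda^\alpha}\lesssim m^\alpha$.

Now truncate the series to $k<N$. The result differs from $\eta_{t_N}*G_0$ by $\partial^s$ of a real function that vanishes near $X$. So its image under $D$ is $\eta_{t_N}*f$, and its values on $X$ are $O(2^{-Ns})$. Letting $N\to\infty$ gives $DG=f$ and $G|_X=0$.

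*Case (b).* Let $h=1/(40\sqrt m)$. The $3h$-neighbourhood of $\omega$ has area at most

$$\pi\big(2/20^2+18mh^2\big)<\tfrac12|B_{1/5}|.$$

By mollifying an indicator function, we find a smooth $\zeta$ with $0\le\zeta\le1$ and $|\nabla^j\zeta|\lesssim m^{j/2}$. It is supported in $B_{1/2}\setminus\omega$ and equals $1$ on half of $B_{1/5}$.

Let $K$ be the orthogonal projection of $v$ onto $\mathcal K$ in $L^2(\zeta)$, and put $f=\zeta(v-K)$. Then $f$ is orthogonal to $\mathcal K$. By the Remez inequality the coefficients of $K$ are bounded, so $|\nabla^jf|\lesssim m^{j/2}$. Since $v\notin\mathcal K$, the same inequality gives

$$\int fv=\int\zeta(v-K)^2\gtrsim1 .$$

In this case the function $G_0$ of (19) is bounded and vanishes within distance $\delta\asymp1/m$ of $X$. Take $G=\eta_{\delta/2}*G_0$. It vanishes on $X$, its $j$-th derivatives are $O(m^j)$, and $DG=\eta_{\delta/2}*f$. Finally $\int v\,DG=\int vf$, because $v$ is harmonic and $\eta$ is radial. $\square$

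### 6.3 Proof of Theorem 3

We may assume that $n$ is large. It suffices to prove the upper bounds for $p\ge2$ and the lower bounds for $p=1$.

Put $H_n=H_0n^{\mu/\alpha-1}$ in the rough and mixed zones, and $H_n=H_0$ in the local zone. A direct computation gives $n^{-1/2}\lesssim H_n\le H_0$ and

$$\begin{aligned}&\text{rough zone:}&&(nH_n)^{-\alpha}\asymp H_n^r\asymp n^{-\mu},\\&\text{mixed zone:}&&(nH_n)^{-\alpha}\asymp H_n^sn^{-(r-s)/2}\asymp n^{-\mu},\\&\text{local zone:}&&(nH_n)^{-\alpha}\gtrsim H_n^sn^{-(r-s)/2}\asymp n^{-\mu}.\end{aligned} \tag{20}$$

- **The upper bound in (11)**

Let $F'=F_M-\Phi_{L/2}F_M$, so that $\|F'\|_\infty\lesssim L^{-r}$ by (7). Since $\Phi_{L/2}F_M\in\mathcal M_L$, Proposition 2 gives

$$\widehat F-F_M=A(\mathcal I_HF-F)+AF'-F'+\sigma A\mathcal I_H\varepsilon .$$

By (9), the deterministic terms have $L^p$ norm $\lesssim(nH)^{-\alpha}+L^{-r}$. By (7) and (9), for every $x$ and every data vector $y$,

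$$|A\mathcal I_Hy(x)|\lesssim L\,\|A\mathcal I_Hy\|_2\lesssim Ln^{-1/2}\Big(\sum_i|y_i|^2\Big)^{1/2}.$$

So at each point the stochastic term is Gaussian with variance $\lesssim\sigma^2L^2/n$. The risk is therefore

$$\lesssim(nH)^{-\alpha}+L^{-r}+\sigma Ln^{-1/2}.$$

It remains to take $H=H_0n^{-\alpha/(\alpha+r)}$ and $L=\min\{c_0/H,(n/\sigma^2)^{1/(2r+2)}\}$.

- **The upper bound for $\sigma=0$, mixed and local zones**

As estimator, take the magnetic part of any element of $\mathcal F$ that fits the data. Since $\mathcal F$ is convex and symmetric, it suffices to bound $\|F_M\|_p$ for those $F\in\mathcal F$ that vanish on the design.

Place half of the points on $\Gamma_{H_n}$ as before. By (9), $|F|\lesssim(nH_n)^{-\alpha}$ on $\Gamma_{H_n}$. Use the other half to form an $(s+1)\times(s+1)$ square grid of mesh $\epsilon$, in a rotated chart, at each point $\xi$ of a quasi-uniform set of cardinality $\asymp n$.

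Fix $0<\gamma<\min\{1,\alpha-s\}$. The Taylor polynomial of $F$ of degree $s$ at $\xi$ is $O(\epsilon^{s+\gamma})$ on the grid. The grid determines polynomials of that degree, so all derivatives of $F$ at $\xi$ of order at most $s$ are $O(\epsilon^\gamma)$. In particular $|\mathcal DF(\xi)|\lesssim\epsilon^\gamma$.

Choose $\epsilon^\gamma\le n^{-(r-s)/2}$. The function $\mathcal DF=\mathcal DF_M$ is bounded in $\Lambda^{r-s}$. The operator in (8) is local and bounded in the supremum norm, so

$$\|\mathcal DF\|_\infty\lesssim n^{-(r-s)/2}.$$

In the local zone, (6) now gives $\|F_M\|_p\lesssim\|\mathcal DF\|_\infty\lesssim n^{-\mu}$. In the mixed zone, (6), (12), Lemma 1 and (20) give

$$\|F_M\|_p\lesssim(nH_n)^{-\alpha}+H_n^sn^{-(r-s)/2}\lesssim n^{-\mu}.$$

- **The lower bound $n^{-\mu}$**

Fix any design, and let $H=H_n$. The unit disc of the stereographic chart contains $\asymp H^{-2}$ disjoint discs $B(z_a,(R+2)H)$. At least half of them contain at most $m\asymp nH^2$ design points each. We keep only those discs.

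Rescale each retained disc to $B_{R+2}$, and apply Proposition 10 to the design points in it. Use case (a) in the rough zone and case (b) otherwise, and call the resulting function $G_a$. For a small constant $\kappa>0$, set

$$F=\kappa n^{-\mu}\,\frac\varrho4\sum_aG_a\Big(\frac{z-z_a}H\Big).$$

This section vanishes on the design. By (4) and (20),

$$\|F\|_{\Lambda^\alpha}\lesssim\kappa n^{-\mu}(m/H)^\alpha\asymp\kappa n^{-\mu}(nH)^\alpha\lesssim\kappa .$$

By (5), the same bound holds for $F_E$.

In the rough zone, replacing every $G_a$ by $G^*$ leaves the curl unchanged. By (2), it also leaves $F_M$ unchanged. Hence (4), (5) and (20) give

$$\|F_M\|_{\Lambda^r}\lesssim\kappa n^{-\mu}H^{-r}\lesssim\kappa .$$

In the other two zones $r>s$, and (3), (4), (5) and (20) give

$$\|F_M\|_{\Lambda^r}\lesssim\|\mathcal DF\|_{\Lambda^{r-s}}\lesssim\kappa n^{-\mu}H^{-s}(\sqrt m/H)^{r-s}\lesssim\kappa .$$

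Thus $\pm F\in\mathcal F$ when $\kappa$ is small.

To bound $F_M$ from below, let $\tilde v\in C_c^\infty(B_2)$ be real and equal to $v$ on $B_1$. Put

$$\chi=\varrho^{1-s}H^s\sum_a\tilde v\Big(\frac{z-z_a}H\Big).$$

Then $\|\eth^s\chi\|_\infty\lesssim1$, and by (3),

$$\|F_M\|_1\gtrsim(F,i\eth^s\chi)=\kappa n^{-\mu}\sum_aH^2\int v\,DG_a\gtrsim n^{-\mu}.$$

For every $\sigma$, the data have the same law under $F$ and $-F$. Any estimator therefore has risk at least $\|F_M\|_1$ at one of these two sections.

- **The lower bound $\beta_n$**

This is the usual hypercube argument. Let $\sigma>0$ and $H=H_0(\sigma^2/n)^{1/(2r+2)}$. Take $\asymp H^{-2}$ disjoint discs $B(z_a,H)$ in the unit disc, and a real nonzero $\psi\in C_c^\infty(B_1)$. The sections

$$F_a=i\kappa H^r\varrho\,(\partial^s\psi)\Big(\frac{z-z_a}H\Big)$$

are magnetic, have disjoint supports, and satisfy $\|F_a\|_1\asymp\kappa H^{r+2}$. For small $\kappa$, all the sums $\sum_a\pm F_a$ lie in $\mathcal F$.

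For any design, at least half of the discs contain $\lesssim nH^2$ points. Changing the sign in one of these discs produces a Kullback–Leibler divergence $\lesssim\kappa^2nH^{2r+2}/\sigma^2\lesssim\kappa^2$. By Assouad's argument [19, Ch. 2], the Bayes risk for independent uniform signs is $\gtrsim H^r\asymp\beta_n$.

This completes the proof of (11) and of the noiseless statement. Finally, if $\alpha>s$, then $\alpha r/(\alpha+r)\ge\alpha/2>1/2$. So for fixed $\sigma>0$ both sides of (11) are of order $\beta_n$. $\square$

### 6.4 Proof of Theorem 4

- **Quasi-uniform designs**

Use the estimator $\Phi_L(\mathcal IY)_M$. By (5), (7) and (8), arguing as for (10), its risk is

$$\lesssim n^{-\alpha/2}+L^{-r}+\sigma Ln^{-1/2}.$$

The upper bound follows with $L=\min\{\sqrt n,(n/\sigma^2)^{1/(2r+2)}\}$.

The lower bound $\beta_n$ was proved above. For the other term, let $z_j$ be the design points in $B_{1/2}$. Choose $h\asymp n^{-1/2}$ so that the discs $B(z_j,h)$ are disjoint and contain no other design points. Take a real $\zeta\in C_c^\infty(B_1)$ equal to $1$ near $0$, and put

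$$u=\frac2{s!}\sum_j\zeta\Big(\frac{z-z_j}h\Big)\operatorname{Re}\big(G^*(z_j)(z-z_j)^s\big).$$

Then $\partial^su(z_j)=G^*(z_j)$ and $\|\partial^su\|_{\Lambda^\alpha}\lesssim h^{-\alpha}$. For small $\kappa$, the section

$$F=\kappa h^\alpha\varrho\,(G^*-\partial^su)$$

belongs to $\mathcal F$ and vanishes on the design. Its magnetic part is $\kappa h^\alpha(\varrho G^*)_M$, and $(\varrho G^*)_M$ is a fixed smooth section, nonzero because $DG^*\neq0$. Comparing $F$ with $-F$ gives the lower bound $n^{-\alpha/2}$.

- **Independent uniform designs**

The prior used for the bound $\beta_n$ does not depend on the design, so that lower bound still applies.

For the upper bound, let $k_L(x,y)$ be the kernel of $\Phi_L$ on sections. It satisfies $|k_L|\lesssim L^2$ and $\int|k_L(x,y)|^2dy\lesssim L^2$. The section

$$\widetilde F=\frac{4\pi}n\sum_ik_L(\cdot,X_i)Y_i$$

has mean $\Phi_LF$. For $p\ge2$ and $L^2\le n$, Rosenthal's inequality gives

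$$E\|\widetilde F-\Phi_LF\|_p^p\lesssim(L^2/n)^{p/2}+(L^2/n)^{p-1}\lesssim(L^2/n)^{p/2}.$$

By (5) and (7), the estimator $\widetilde F_M$ has risk $\lesssim Ln^{-1/2}+L^{-r}$. Taking $L=n^{1/(2r+2)}$ finishes the proof. $\square$
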